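\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cind}[3]{#1\ind #2\mid #3}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Qualitative inequalities for maximal correlations and the blocking of Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the graph of a Markov random field forces one Gibbs sampler to converge as fast as another, with time measured in sweeps. The maximal correlation between disjoint vertex sets $A$ and $B$ is at most that between disjoint sets $C$ and $D$, for every Gaussian field on an undirected graph, if and only if every path from $A$ to $B$ meets both $C$ and $D$. For arbitrary fields the same condition bounds the ratio of the relaxation times of the corresponding two-block samplers by $32/27$. This constant is attained in the limit by strictly positive finite-valued fields on a four-cycle. For random scans and Gaussian fields, we show that the worst ratio of relaxation times, for any two partitions of any graph, is the value of a Euclidean embedding problem. For random scans and arbitrary fields we prove a dichotomy, decided by a path condition: a blocking either adds at most one sweep to the single-site relaxation time, or can add arbitrarily many.
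\end{abstract}

\keywords{Inequalities, graphical Markov models, maximal correlation, Gibbs sampler, blocking, collapsing.}

\maketitle

\section{Introduction}

The graph of a Markov model says which variables are conditionally independent. Sometimes it also says that one dependence is weaker than another, whatever the parameters are. \citet{CR} and \citet{C} found such \emph{qualitative} inequalities for squared partial correlations of Gaussian vectors, and turned them into path based rules on trees and polytrees. \citet{C} suggested that inequalities of this kind might guide the choice of blocks in Gibbs sampling. That use needs more than comparisons between pairs of vertices. The speed of a blocked sampler is governed by the dependence between sets of vertices, the graphs of interest have cycles, and the target need not be Gaussian.

The sampler which alternates between two blocks converges at a rate equal to their squared maximal correlation \citep{LWK}. Hence integrating out part of a block never hurts it. Regrouping the variables is more delicate. \citet{LWK} and \citet{RS} give Gaussian targets for which blocking slows the sampler, and the latter prove that it helps a deterministic scan when all partial correlations are non-negative. For general targets, \citet{MH} show that the existence of a spectral gap survives blocking and collapsing. On bipartite graphs, block dynamics can be controlled up to a constant factor by the \emph{checkerboard} sampler, which alternates between the two colour classes; see \citet{CP}, who work with entropy. The work closest to ours is that of \citet{HdF}. They split a square lattice into two trees, and state that both the maximal correlation and the mutual information between the trees are at most those between the colour classes.

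In this article we give necessary and sufficient conditions, on an arbitrary undirected graph, for two kinds of comparison. Neither needs any assumption on the signs or strengths of the interactions.

The first kind compares two pairs of sets, that is, two samplers with two blocks each, any other variables being integrated out. One path condition decides it. Under this condition the maximal correlations are ordered for all Gaussian fields, and the relaxation times are ordered up to a factor $32/27$ for all fields. If the condition fails, no factor suffices. The constant $32/27$ is sharp. In particular, the inequality for maximal correlations stated by \citet[Theorem 1]{HdF} is true for Gaussian fields, but does not hold for arbitrary positive edge potentials.

The second kind compares random scans with any number of blocks. For Gaussian fields we find the exact worst-case ratio of the relaxation times of any two partitions. It is the value of a semidefinite program which depends only on the graph and the partitions. For arbitrary fields we characterise the blockings which add only a bounded number of sweeps to the single-site relaxation time. For these the loss is less than one sweep, however large the blocks or the degrees. They include connected blocks on a tree and aligned rectangular tiles on a lattice.

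Section \ref{sec:ineq} contains two inequalities which need only conditional independence. Sections \ref{sec:two} and \ref{sec:many} apply them to graphical models, and Section \ref{sec:sharp} shows that the correction terms are needed. Proofs are in Appendix \ref{sec:proofs}.

\section{Maximal correlation and relaxation time inequalities}\label{sec:ineq}

Let $X=(X_v)_{v\in V}$, where $V$ is finite and each component takes values in a standard Borel space. In independence statements we write $A$ for the subvector $X_A$. The \emph{maximal correlation} $\rho_{AB}$ is the supremum of $\Ex f(X_A)g(X_B)$ over centred $f,g$ of variance at most one. For Gaussian $X$ it is the first canonical correlation. Mutual information is denoted by $I(A;B)$.

\subsection{Comparing two pairs of sets}

\begin{theorem}\label{thm:ci}
Suppose $\cind{A}{B}{C}$ and $\cind{A}{B}{D}$. Then
\begin{equation}\label{eq:half}
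\rho_{AB}\le\frac{1+\rho_{CD}}{3-\rho_{CD}},\qquad\text{or equivalently}\qquad
\frac1{1-\rho_{AB}}\le\frac1{1-\rho_{CD}}+\frac12 .
\end{equation}
\end{theorem}

Both $C$ and $D$ explain all of the dependence between $A$ and $B$, so a strong dependence between $A$ and $B$ forces one between $C$ and $D$. The Ingleton inequality would give $I(A;B)\le I(C;D)$ under these assumptions, but it is known to fail for random variables \citep{MS}.

The familiar counterexample with four atoms gives equality in \eqref{eq:half}. For $0\le r<1$, put a ball in box $1$, $2$, $3$ or $4$ with probabilities
\begin{equation}\label{eq:ball}
(w_1,w_2,w_3,w_4)=(p,q,p,q),\qquad p=(1+r)/4,\quad q=(1-r)/4 .
\end{equation}
Let $a,b,c,d$ indicate that its box is in $\{1\}$, $\{3\}$, $\{1,2\}$, $\{2,3\}$ respectively. Given $c$, or given $d$, one of $a$ and $b$ is constant. Further, $\rho_{cd}=r$ and $\rho_{ab}=p/(1-p)=(1+r)/(3-r)$.

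The assumptions of Theorem \ref{thm:ci} do not give $\rho_{AB}\le\rho_{CD}$ for Gaussian vectors either. For example, let the correlation of $a$ and $b$ be $1/4$, that of $c$ and $d$ be $0$, and the other four be $1/2$.

\subsection{Comparing partitions}

For $B\subseteq V$ let $\Delta_Bf=f-\Ex(f\mid X_{V\setminus B})$. This is an orthogonal projection on $L^2(X)$. For a partition $\cP$ of $V$ put
\[
H_\cP=\sum_{B\in\cP}\Delta_B,\qquad \cE_\cP(f)=\ip{f}{H_\cP f}=\sum_{B\in\cP}\Ex\Var(f\mid X_{V\setminus B}).
\]
Then $-H_\cP$ generates the \emph{random scan} which redraws each block from its full conditional distribution at rate one. A unit of time is a \emph{sweep}, during which each variable is redrawn once on average. For centred $f$ define
\begin{equation}\label{eq:nu}
\nu_\cP(f)=\sup_g\bigl\{2\ip fg-\cE_\cP(g)\bigr\},\qquad
\tau_\cP=\sup_{f\ne0}\frac{\Var f}{\cE_\cP(f)}=\sup_{f\ne0}\frac{\nu_\cP(f)}{\Var f}.
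\end{equation}
Both may be infinite. The number $\nu_\cP(f)$ is the integral of $1/\lambda$ against the spectral measure of $H_\cP$ at $f$, and $2\nu_\cP(f)$ is the asymptotic variance of the time average of $f$ \citep{KV}. The number $\tau_\cP$ is the \emph{relaxation time}. The discrete chain which updates one uniformly chosen block has spectral gap $1/(|\cP|\tau_\cP)$. For two blocks, the formula for the norm of a sum of two projections gives
\begin{equation}\label{eq:twoproj}
\tau_{\{A,B\}}=1/(1-\rho_{AB}).
\end{equation}

Let $\cR$ and $\cC$ be partitions of $V$, whose blocks we call rows and columns. Their non-empty intersections, the \emph{cells}, form a partition $\cR\wedge\cC$.

\begin{theorem}\label{thm:array}
Suppose that any two cells which share neither a row nor a column are conditionally independent given all other cells. Then for every centred $f\in L^2(X)$,
\begin{equation}\label{eq:array}
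\nu_\cR(f)+\nu_\cC(f)\le\nu_{\cR\wedge\cC}(f)+\Var f .
\end{equation}
In particular, if there are $k$ columns, then $\nu_\cR(f)\le\nu_{\cR\wedge\cC}(f)+(1-1/k)\Var f$.
\end{theorem}

Since $\Var f=\nu_{\{V\}}(f)$, inequality \eqref{eq:array} is a supermodularity property of the asymptotic variance. It does not come from an ordering of Dirichlet forms. Even for independent components, $\cE_\cR(f)$ can be smaller than $\cE_{\cR\wedge\cC}(f)$ by a factor $k$.

\section{Application to graphical models and two-block samplers}\label{sec:two}

Let $G=(V,E)$ be an undirected graph. A \emph{field on $G$} is a random vector with the global Markov property: $\cind STU$ for disjoint $S,T,U$ whenever every path from $S$ to $T$ meets $U$. Gaussian fields are assumed to be non-singular. Thus they have a positive definite concentration matrix $K$, with $K_{uv}=0$ for distinct non-adjacent $u$ and $v$. A path includes its end points.

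\begin{theorem}\label{thm:sep}
Let $A,B,C,D\subseteq V$, with $A\cap B=C\cap D=\emptyset$. The following are equivalent.
\begin{enumerate}
\item[$(i)$] Every path from $A$ to $B$ meets both $C$ and $D$.
\item[$(ii)$] $\rho_{AB}\le\rho_{CD}$ for every Gaussian field on $G$.
\item[$(iii)$] $I(A;B)\le I(C;D)$ for every Gaussian and every finite-valued field on $G$.
\item[$(iv)$] Inequality \eqref{eq:half} holds for every field on $G$.
\end{enumerate}
If $(i)$ fails, there are Gaussian fields on $G$ with $\rho_{CD}=0$ and $\rho_{AB}$ arbitrarily close to $1$.
\end{theorem}

Condition $(i)$ can be checked in linear time. For Gaussian fields a fixed conditioning set $Z$ can be added on both sides of $(ii)$, because conditioning on $Z$ deletes it from the graph. With $A=C=\{a\}$, $B=\{c'\}$ and $D=\{c\}$ on a tree, this is the rule of \citet[Theorem 6]{C} that dependence weakens along a path. For sets, however, the pair $C,D$ need not lie between $A$ and $B$ in any fixed order. On the path $1-2-3-4$, for instance, $(ii)$ gives $\rho_{\{2,3\}\{1,4\}}\le\rho_{\{1,3\}\{2,4\}}$.

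The Gaussian example after Theorem \ref{thm:ci} shows that two separations say more than the two independence statements which they imply.

Now consider the sampler which alternately draws $X_A$ given $X_B$ and $X_B$ given $X_A$, the other variables being collapsed. Its rate of convergence is $\rho^2_{AB}$, and its relaxation time is $t_{AB}=1/(1-\rho_{AB}^2)$.

\begin{cor}\label{cor:two}
If condition $(i)$ of Theorem \ref{thm:sep} holds, then $t_{AB}\le t_{CD}$ for every Gaussian field on $G$, and
\[
t_{AB}\le\tfrac{32}{27}\,t_{CD}
\]
for every field on $G$. If it fails, then $t_{AB}/t_{CD}$ is unbounded over Gaussian fields on $G$.
\end{cor}

If $G$ is bipartite with colour classes $C$ and $D$, then $(i)$ holds for all disjoint $A$ and $B$. So the checkerboard sampler is the slowest two-block sampler for every Gaussian field, and is the slowest up to a factor $32/27$ for every field.

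\section{Application to random scans with many blocks}\label{sec:many}

An edge $e$ is \emph{cut} by a partition $\cP$ if its ends lie in different blocks. We then write $\delta_\cP(e)=1$, and otherwise $\delta_\cP(e)=0$.

\subsection{Gaussian fields}

\begin{defn}
For partitions $\cP$ and $\cQ$ of $V$, let $\kappa_G(\cP,\cQ)$ be the least $\kappa\ge1$ for which there are points $(z_v)_{v\in V}$ in a Euclidean space with
\begin{equation}\label{eq:embed}
\|z_u-z_v\|^2=\kappa\,\delta_\cQ(uv)-\delta_\cP(uv)\qquad\text{for all }uv\in E.
\end{equation}
If there is no such $\kappa$, let $\kappa_G(\cP,\cQ)=\infty$.
\end{defn}

The constraints are linear in $\kappa$ and in the Gram matrix of the points, so $\kappa_G$ is the value of a semidefinite program.

\begin{theorem}\label{thm:kappa}
For every graph $G$ and all partitions $\cP$ and $\cQ$ of its vertices,
\[
\sup\,\tau_\cP/\tau_\cQ=\kappa_G(\cP,\cQ),
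\]
where the supremum is over all Gaussian fields on $G$.
\end{theorem}

\begin{cor}\label{cor:cycle}
The inequality $\tau_\cP\le\tau_\cQ$ holds for all Gaussian fields on $G$ if and only if
\begin{enumerate}
\item every edge cut by $\cP$ is cut by $\cQ$, and
\item no cycle contains exactly one edge which is cut by $\cQ$ but not by $\cP$.
\end{enumerate}
Otherwise $\tau_\cP-\tau_\cQ$ is unbounded above over these fields.
\end{cor}

Let $\cS$ be the partition into single vertices. If $G$ is a cycle of length $\ell+1$ and $\cP$ merges the ends of one edge, then $\kappa_G(\cP,\cS)$ is the least $\kappa$ with $\sqrt\kappa\le\ell\sqrt{\kappa-1}$. So the worst slowdown is $\ell^2/(\ell^2-1)$, which is $4/3$ for a triangle.

If $G$ is complete and $\cP$ has at least two blocks, all of size $m$, then each block is a regular simplex, and the squared distance between two centroids is $\kappa/m-1$. Concentric simplices in orthogonal subspaces make this zero, so $\kappa_G(\cP,\cS)=m$.

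\subsection{Arbitrary fields}

Let $G_\cP$ be the graph on $V$ whose edges are the edges of $G$ cut by $\cP$.

\begin{theorem}\label{thm:dich}
Let $\cP$ be a partition of $V$, and let $G_\cP$ have $k$ connected components.
\begin{enumerate}
\item If no two vertices of the same block are joined by a path in $G_\cP$, then for every field on $G$ and every centred $f\in L^2(X)$,
\[
\nu_\cP(f)\le\nu_\cS(f)+(1-1/k)\Var f,\qquad \tau_\cP\le\tau_\cS+1-1/k .
\]
\item Otherwise $\tau_\cP-\tau_\cS$ is unbounded above over strictly positive finite-valued fields on $G$.
\item In either case, if all degrees in $G_\cP$ are at most $d$, where $d\ge1$, then $\tau_\cP\le d\,\tau_\cS+1$ for every field on $G$.
\end{enumerate}
\end{theorem}

With $\cQ=\cS$, Corollary \ref{cor:cycle} forbids a path in $G_\cP$ only between \emph{adjacent} vertices of a block. The two criteria are therefore different. Merging three vertices of a four-cycle never slows the random scan for a Gaussian field, but for other fields it can cost arbitrarily many sweeps. The most common blockings satisfy both criteria.

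\begin{cor}\label{cor:tiles}
Suppose that $G$ is a tree and the blocks of $\cP$ are connected, or that $G$ is a nearest neighbour box in $\mathbb Z^n$ and $\cP$ is the product of partitions of its sides into intervals. Then $\tau_\cP\le\tau_\cS+1$ for every field on $G$, and $\tau_\cP\le\tau_\cS$ for every Gaussian field on $G$.
\end{cor}

\section{Necessity of the correction terms}\label{sec:sharp}

In Theorem \ref{thm:sep}, separation gives exact inequalities for mutual information and for Gaussian maximal correlation. One might expect it to remove the term $1/2$ from \eqref{eq:half} as well. In fact it gives no improvement which is valid on all graphs.

\begin{theorem}\label{thm:sharp}
Let $G$ be the cycle $1-2-3-4-1$, let $0\le r<1$ and let $\varepsilon>0$. There is a finite-valued field on $G$, whose distribution is a product of strictly positive edge potentials, such that
\[
\bigl|\rho_{\{1,3\}\{2,4\}}-r\bigr|<\varepsilon\qquad\text{and}\qquad
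\rho_{\{1,2\}\{3,4\}}>\frac{1+r}{3-r}-\varepsilon .
\]
\end{theorem}

Taking $r=1/3$ shows that the constant $32/27$ in Corollary \ref{cor:two} is sharp. Taking $r=0$ gives fields for which the rate of the checkerboard sampler is arbitrarily close to $0$, while the rate for two connected blocks is close to $1/9$.

The example can be placed on a unit square of a lattice, with all other variables independent. So $\rho_{AB}$ can exceed the maximal correlation of the colour classes whenever some unit square has one side in $A$ and the opposite side in $B$. This covers alternate rows and interlocking combs, and it is the counterexample mentioned in the introduction.

Finally, on the four-cycle $\Delta_{\{1,3\}}\preceq\Delta_1+\Delta_3$ and $\Delta_{\{2,4\}}\preceq\Delta_2+\Delta_4$, so $\tau_\cS\le\tau_{\{\{1,3\},\{2,4\}\}}$. By \eqref{eq:twoproj}, the constant $1-1/k$ in Theorem \ref{thm:dich} is therefore sharp for $k=2$.

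\section{Discussion}

All our comparisons count sweeps. They ignore the cost of drawing a block, which depends on the model. Deterministic scans are covered only when they alternate between two sets, although each set may consist of many mutually non-adjacent pieces. The conditioning set in Theorem \ref{thm:sep} is the same on both sides, so that theorem does not contain the comparisons between conditioning sets in \citet{C}.

We have not determined the exact analogue of $\kappa_G$ for arbitrary fields, or whether $1-1/k$ is sharp for $k>2$. The state spaces in Theorem \ref{thm:sharp} are large, and better constants may hold for small ones.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation:} For random variables, norms and inner products are those of $L^2(X)$. For a matrix $K$ indexed by $V$, the matrix $K_\cP$ is obtained by setting to zero the entries between different blocks of $\cP$.

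The following formula is known \citep{Amit,RS}. We include its short proof.

\begin{lem}\label{lem:gauss}
For a Gaussian vector with concentration matrix $K$, $\tau_\cP$ is the largest eigenvalue of $K^{-1}K_\cP$. Equivalently, $1/\tau_\cP=\max\{\lambda:K\succeq\lambda K_\cP\}$. In particular $\tau_\cP\ge1$.
\end{lem}

\begin{proof}
Let $\Pi_B$ be the restriction of $\Ex(\cdot\mid X_{V\setminus B})$ to centred linear functions. On the $n$th Hermite chaos, identified with symmetric $n$-tensors, this conditional expectation acts as $\Pi_B^{\otimes n}$. Since $\Pi_B^{\otimes n}\preceq\Pi_B\otimes \mathrm{Id}\otimes\cdots\otimes \mathrm{Id}$, the minimum of $\cE_\cP(f)/\Var f$ is attained at a linear function. For $f=u^TX$ we have $\Var f=u^TK^{-1}u$ and $\cE_\cP(f)=u^TK_\cP^{-1}u$. The last claim holds because $K$ and $K_\cP$ have the same diagonal.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:ci}.}
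Write $\rho=\rho_{CD}$. Let $f(X_A)$ and $g(X_B)$ be centred, of unit variance, and such that $c=\ip fg>0$. Put
\[
u=\Ex(f\mid X_C),\qquad w=\Ex(f\mid X_D),\qquad m=(u+w)/2 .
\]
The two independence assumptions give $\ip ug=\ip wg=c$, and hence $\ip mg=c$. Since $u$ and $w$ are orthogonal projections of $f$,
\[
\alpha:=\ip mf=(\|u\|^2+\|w\|^2)/2>0 .
\]
Now $\ip uw\le\rho\|u\|\|w\|\le\rho\alpha$, so $\|m\|^2\le(1+\rho)\alpha/2$. Therefore
\[
4\alpha c\le(\alpha+c)^2=\ip m{f+g}^2\le2(1+c)\|m\|^2\le(1+c)(1+\rho)\alpha .
\]
Dividing by $\alpha$ gives $c\le(1+\rho)/(3-\rho)$. Take the supremum over $f$ and $g$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:array}.}
We combine two familiar devices. One is the bound on the inverse of a sum of projections by a decomposition of $f$, as in subspace correction methods \citep{XZ}. The other is the positivity of products of commuting projections, used for spectral gaps by \citet{Knabe}.

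First, suppose $f'=\sum_{B\in\cP}y_B$ with $\Delta_By_B=y_B$. For every $g$,
\[
2\ip{f'}g-\cE_\cP(g)=\sum_{B\in\cP}\bigl(2\ip{y_B}{\Delta_Bg}-\|\Delta_Bg\|^2\bigr)\le\sum_{B\in\cP}\|y_B\|^2 .
\]
Hence
\begin{equation}\label{eq:decomp}
\nu_\cP(f')\le\sum_{B\in\cP}\|y_B\|^2 .
\end{equation}

Write $H=H_{\cR\wedge\cC}$. We may assume $\nu_{\cR\wedge\cC}(f)<\infty$, so $f$ is orthogonal to the kernel of $H$. For $\varepsilon>0$ put $h=(H+\varepsilon)^{-1}f$ and $f_\varepsilon=Hh$, and for each cell $a$ put $y_a=\Delta_ah$. By the spectral theorem, $f_\varepsilon\to f$ as $\varepsilon\to0$, and
\begin{equation}\label{eq:y}
\sum_ay_a=f_\varepsilon,\qquad\sum_a\|y_a\|^2=\ip h{Hh}\le\nu_{\cR\wedge\cC}(f).
\end{equation}

Suppose the cells $a$ and $b$ share neither a row nor a column. By assumption, the conditional expectations given $X_{V\setminus a}$ and $X_{V\setminus b}$, applied in either order, give the conditional expectation given $X_{V\setminus(a\cup b)}$. Thus $\Delta_a$ and $\Delta_b$ commute, and
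\begin{equation}\label{eq:pos}
\ip{y_a}{y_b}=\|\Delta_a\Delta_bh\|^2\ge0 .
\end{equation}

For a row or column $B$ put $y_B=\sum_{a\subseteq B}y_a$. Then $\Ex(y_B\mid X_{V\setminus B})=0$, so \eqref{eq:decomp} applies to $f_\varepsilon$. Let $\sum'$ denote summation over ordered pairs of cells which share neither a row nor a column. Expanding the squares gives
\begin{align*}
\nu_\cR(f_\varepsilon)+\nu_\cC(f_\varepsilon)
&\le\sum_{B\in\cR}\|y_B\|^2+\sum_{B\in\cC}\|y_B\|^2\\
&=\|f_\varepsilon\|^2+\sum_a\|y_a\|^2-{\sum}'\ip{y_a}{y_b}
\le\|f_\varepsilon\|^2+\nu_{\cR\wedge\cC}(f).
\end{align*}
By \eqref{eq:nu}, $\nu_\cR$ and $\nu_\cC$ are lower semicontinuous. Letting $\varepsilon\to0$ proves \eqref{eq:array}.

Finally, $\cE_\cC(f)\le k\Var f$. Taking $g=f/k$ in \eqref{eq:nu} gives $\nu_\cC(f)\ge\Var f/k$, which proves the last statement.\hfill$\square$

\medskip
We prove Theorem \ref{thm:kappa} next, since it is used for Theorem \ref{thm:sep}.

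\medskip
\noindent{\bf Proof of Theorem \ref{thm:kappa}.}
The proof uses the standard link between Euclidean distances on a graph and positive semidefinite matrices \citep{Sch,Laurent}. By Lemma \ref{lem:gauss}, both sides of the claimed identity are maxima over the connected components of $G$. So we assume that $G$ is connected.

Let $\mathcal D\subseteq\mathbb R^E$ be the set of all vectors $(\|z_u-z_v\|^2)_{uv\in E}$. It is a convex cone, as one sees by taking direct sums of configurations. It is closed, since the points may be taken in $\mathbb R^{|V|}$ with one at the origin, and then bounded edge lengths keep them bounded. In particular, the minimum defining $\kappa_G$ is attained when it is finite.

\emph{Upper bound.} Let $\kappa\ge1$ and $(z_v)$ satisfy \eqref{eq:embed}. Then every edge cut by $\cP$ is cut by $\cQ$. Take a Gaussian field and put $\lambda=1/\tau_\cQ$ and $M=K-\lambda K_\cQ\succeq0$. If $\lambda=1$, then $M$ has zero diagonal, so $K=K_\cQ$. In that case $K=K_\cP$ and $\tau_\cP=1$.

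Otherwise put $t=(1-\lambda)^{1/\kappa}\in(0,1)$. Setting $\delta_\cP(uu)=\delta_\cQ(uu)=0$, we have
\[
M_{uv}=K_{uv}\,t^{\kappa(1-\delta_\cQ(uv))}
\]
on the edges and the diagonal, and $M_{uv}=0$ elsewhere. The matrix $N$ with entries $N_{uv}=t^{\|z_u-z_v\|^2}$ is a Gaussian kernel matrix, so it is positive semidefinite. By the Schur product theorem, so is the entrywise product $M\circ N$. By \eqref{eq:embed}, its entries on the edges and the diagonal are $K_{uv}t^{\kappa-\delta_\cP(uv)}$. That is,
\[
M\circ N=t^{\kappa-1}\bigl(K-(1-t)K_\cP\bigr).
\]
Lemma \ref{lem:gauss} gives $1/\tau_\cP\ge1-(1-\lambda)^{1/\kappa}\ge\lambda/\kappa$.

\emph{Lower bound.} Suppose $\tau_\cP\le\kappa\tau_\cQ$ for all Gaussian fields on $G$, with $\kappa<\infty$. Independent components show that $\kappa\ge1$. We must show that $\kappa\delta_\cQ-\delta_\cP\in\mathcal D$.

For $w\in\mathbb R^E$ let $L_w$ be the symmetric matrix of the quadratic form $\sum_{uv\in E}w_{uv}(x_u-x_v)^2$. The dual cone of $\mathcal D$ is $\{w:L_w\succeq0\}$. Take $w$ in this dual cone, and assume first that the kernel of $L_w$ is spanned by $\one$. Then $K=L_w+\varepsilon\,\mathrm{Id}$ defines a Gaussian field on $G$, and $\varepsilon K^{-1}\to\one\one^T/|V|$ as $\varepsilon\to0$. By Lemma \ref{lem:gauss},
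\begin{equation}\label{eq:limit}
\varepsilon\tau_\cP\longrightarrow\frac{\one^T(L_w)_\cP\one}{|V|}=\frac2{|V|}\sum_{e\in E}w_e\delta_\cP(e),
\end{equation}
and similarly for $\cQ$. Thus $\sum_ew_e(\kappa\delta_\cQ(e)-\delta_\cP(e))\ge0$.

The assumption on the kernel is removed by adding $\eta>0$ to every $w_e$ and letting $\eta\to0$. Since $\mathcal D$ is closed and convex, it follows that $\kappa\delta_\cQ-\delta_\cP\in\mathcal D$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:cycle}.}
With $\kappa=1$, equation \eqref{eq:embed} requires condition (1). Given (1), let $F$ be the set of edges cut by $\cQ$ but not by $\cP$. The edges of $F$ must have length one, and all other edges length zero. This is impossible if an edge of $F$ has both ends in one component of $(V,E\setminus F)$, that is, if (2) fails. If (2) holds, place these components at the vertices of a regular simplex of side one.

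If either condition fails, then $\delta_\cQ-\delta_\cP\notin\mathcal D$ on some component of $G$. So some $w$ in the dual cone has $\sum_ew_e(\delta_\cP(e)-\delta_\cQ(e))>0$. This persists when a small $\eta>0$ is added to the weights, and then \eqref{eq:limit} gives $\tau_\cP-\tau_\cQ\to\infty$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:sep}.}
Suppose $(i)$ fails, say because a path from $A$ to $B$ misses $C$. Put on this path a Gaussian Markov chain with successive correlations close to one, and let all other variables be independent. Then $C\ind D$, while $\rho_{AB}$ is close to one. So $(ii)$, $(iii)$ and $(iv)$ all fail.

Now assume $(i)$. Let $U_C$ be the set of vertices which can be reached from $A$ by a path avoiding $C$, and let $W_C=V\setminus(U_C\cup C)$. No edge joins $U_C$ to $W_C$, and $A\subseteq U_C\cup C$, $B\subseteq W_C\cup C$. Hence $\cind ABC$. Define $U_D$ and $W_D$ in the same way, so that $\cind ABD$. Theorem \ref{thm:ci} gives $(iv)$.

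Since $C\cap D=\emptyset$, the set $C$ splits into $C_1=C\cap U_D$ and $C_2=C\cap W_D$. Likewise $D$ splits into $D_1=D\cap U_C$ and $D_2=D\cap W_C$. By separation,
\begin{equation}\label{eq:square}
\cind{C_1}{C_2}{D},\qquad\cind{D_1}{D_2}{C}.
\end{equation}
Put $A^*=C_1\cup D_1$, $B^*=C_2\cup D_2$, $A^\circ=U_C\cap U_D$ and $B^\circ=W_C\cap W_D$. These four sets are disjoint. The set
\[
A^\circ\cup A^*=(U_C\cup C)\cap(U_D\cup D)
\]
contains $A$ and all neighbours of $A^\circ$. Thus, given $A^*$, the set $A^\circ$ is independent of all remaining vertices. The same holds for $B$, $B^\circ$ and $B^*$. It follows that $X_A,X_{A^*},X_{B^*},X_B$ form a Markov chain, and so
\[
\rho_{AB}\le\rho_{A^*B^*},\qquad I(A;B)\le I(A^*;B^*).
\]
We may assume that $A^*$ and $B^*$ are non-empty. We may also assume that $C$ and $D$ are, since otherwise $A\ind B$.

For $(ii)$, consider the Gaussian vector $X_{C\cup D}$. By \eqref{eq:square}, it is a field on the graph with all edges except those between $C_1$ and $C_2$ and those between $D_1$ and $D_2$. Take $\cP=\{A^*,B^*\}$ and $\cQ=\{C,D\}$. Put $z_v=0$ on $C_1\cup D_2$ and $z_v=1$ on $C_2\cup D_1$. Then \eqref{eq:embed} holds with $\kappa=1$. Theorem \ref{thm:kappa} and \eqref{eq:twoproj} give $\rho_{A^*B^*}\le\rho_{CD}$.

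For $(iii)$, let $\mathsf h$ denote entropy, or differential entropy in the Gaussian case. Let $s$ be the sum, over $C_1,C_2,D_1,D_2$, of the entropy of each set given the other three. By \eqref{eq:square} and the chain rule,
\begin{align*}
\mathsf h(C\cup D)-I(C;D)&=\mathsf h(C\mid D)+\mathsf h(D\mid C)=s,\\
\mathsf h(C\cup D)-I(A^*;B^*)&=\mathsf h(A^*\mid B^*)+\mathsf h(B^*\mid A^*)\\
&=s+I(C_1;D_1\mid B^*)+I(C_2;D_2\mid A^*).
\end{align*}
Hence $I(A^*;B^*)\le I(C;D)$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:two}.}
Only the constant needs checking. If $\rho=\rho_{CD}<1$, then \eqref{eq:half} gives $t_{AB}/t_{CD}\le(1+\rho)(3-\rho)^2/8$. On $[0,1]$ the right side has maximum $32/27$, at $\rho=1/3$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:dich}.}
\emph{Part 1.} Take the blocks of $\cP$ as rows and the components of $G_\cP$ as columns. By assumption the cells are single vertices. Every edge lies within a row or within a column. So two vertices which share neither are non-adjacent, and Theorem \ref{thm:array} applies.

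\emph{Part 2.} Among all paths in $G_\cP$ which join two vertices of one block, take a shortest one, $v_0,\ldots,v_\ell$. Then $\ell\ge2$, and $v_0,v_\ell$ are the only two vertices of the path which share a block. Let the variables off the path be constant. Let $X_{v_j}=\sigma_j$ for $j<\ell$ and $X_{v_\ell}=(\sigma_\ell,b)$, where $\sigma_j\in\{-1,1\}$ and $b\in\{1,2\}$.

Say there is a \emph{wall} at $j$ if $\sigma_{j-1}\ne\sigma_j$. The probability of a configuration is taken proportional to a product, with a factor $\varepsilon$ for each wall at $j<\ell$ and a factor $b\varepsilon$ for a wall at $\ell$. This is a strictly positive field on the path, and hence on $G$. The projections $\Delta_{v_0}$ and $\Delta_{v_\ell}$ commute, so
\begin{equation}\label{eq:loss}
\cE_\cP(f)=\cE_\cS(f)-\|\Delta_{v_0}\Delta_{v_\ell}f\|^2 .
\end{equation}

Let $\gamma_\varepsilon=1/\tau_\cS$. The test function $\sigma_0$ gives $\gamma_\varepsilon\le4\varepsilon$. Let $f_\varepsilon$ be centred, with $H_\cS f_\varepsilon=\gamma_\varepsilon f_\varepsilon$ and $\max|f_\varepsilon|=1$.

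As $\varepsilon\to0$, the transition rates of the single-site sampler converge. The limiting chain never increases the number of walls, and it can remove them all by moving them to the left. So it has exactly two closed classes, in which all spins are $1$ or all are $-1$. Along a subsequence, $f_\varepsilon$ converges to a function $h$ which is harmonic for the limiting chain, with $\max|h|=1$. Each closed class has limiting probability $1/2$, and $f_\varepsilon$ is centred. By the maximum principle, after a possible change of sign, $h$ equals $1$ on the first class and $-1$ on the second. In particular $\Var f_\varepsilon\to1$.

For $0\le j\le\ell+1$, let $(j,b)$ denote the configuration in which exactly the spins $\sigma_0,\ldots,\sigma_{j-1}$ equal $1$. Thus $h(0,b)=-1$ and $h(\ell+1,b)=1$. From $(j,b)$ with $1\le j\le\ell$, the limiting chain has the following moves.
\begin{itemize}
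\item It moves to $j-1$ at rate $1$ if $j=1$, at rate $1/2$ if $1<j<\ell$, and at rate $1/(1+b)$ if $j=\ell$.
\item It moves to $j+1$ at rate $1/2$ if $j<\ell-1$, at rate $b/(1+b)$ if $j=\ell-1$, and at rate $1$ if $j=\ell$.
\item If $j<\ell$, it redraws $b$ uniformly at rate $1$.
\end{itemize}

We claim that $h(1,1)\ne h(1,2)$. Suppose they are equal, and put $J=h(1,b)+1$. Then $J>0$, because the first closed class is accessible from $(1,b)$. Harmonicity at $j=1,\ldots,\ell-2$ shows successively that $h(j+1,b)=h(j,b)+2J$. So $h(j,b)$ does not depend on $b$ for $j\le\ell-1$. Harmonicity at $\ell-1$ and at $\ell$ then gives
\[
h(\ell,b)-h(\ell-1,b)=J(1+b)/b,\qquad 1-h(\ell,b)=J/b .
\]
Thus $1-h(\ell-1,b)=J(2+b)/b$, which depends on $b$. This contradiction proves the claim.

Given the interior spins, draw independent copies $x,x'$ of $X_{v_0}$ and $y,y'$ of $X_{v_\ell}$. Suppressing the interior spins in the notation,
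\[
\|\Delta_{v_0}\Delta_{v_\ell}f\|^2=\tfrac14\,\Ex\bigl[f(x,y)-f(x,y')-f(x',y)+f(x',y')\bigr]^2 .
\]
With probability of order $\varepsilon$, all interior spins are $-1$, $x=1$, $x'=-1$, $y=(-1,1)$ and $y'=(-1,2)$. On this event the bracket for $f_\varepsilon$ tends to $h(1,1)-h(1,2)\ne0$. By \eqref{eq:loss}, there is $c>0$ such that $1/\tau_\cP\le\gamma_\varepsilon-c\varepsilon$ for all small $\varepsilon$ in the subsequence. Hence
\[
\tau_\cP-\tau_\cS\ge c\varepsilon/\gamma_\varepsilon^2\ge c/(16\varepsilon)\longrightarrow\infty .
\]

\emph{Part 3.} Assume $\nu_\cS(f)<\infty$, and define $f_\varepsilon$ and $y_v$ as in \eqref{eq:y}, with single vertices as cells. Inequality \eqref{eq:pos} holds for all non-adjacent pairs. By \eqref{eq:decomp},
\[
\nu_\cP(f_\varepsilon)\le\sum_{B\in\cP}\Bigl\|\sum_{v\in B}y_v\Bigr\|^2
\le\|f_\varepsilon\|^2-2\sum_{uv\in E}\delta_\cP(uv)\ip{y_u}{y_v}
\le\|f_\varepsilon\|^2+d\sum_v\|y_v\|^2 .
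\]
Letting $\varepsilon\to0$ gives $\nu_\cP(f)\le\Var f+d\,\nu_\cS(f)$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:tiles}.}
On a tree, the only path between two vertices of a connected block stays in that block. In a box, two vertices of one tile differ in some coordinate. Any path between them has a step which changes this coordinate within its interval, and that edge is not cut. So in both cases Theorem \ref{thm:dich}(1) and Corollary \ref{cor:cycle} apply.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
We store many copies of the example \eqref{eq:ball} in the differences between neighbouring variables. A random linear map makes the positions themselves almost uninformative about maximal correlation. We then make the distribution strictly positive. Sites are numbered modulo $4$.

\emph{Step 1: a linear map.} Let $\mathbb F$ be the field with $29$ elements. Fix an integer $N\ge1$, and let $n=2m$. For large $m$ there is an $m\times n$ matrix $L$ over $\mathbb F$ such that
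\begin{enumerate}
\item[(a)] $Lx\ne0$ for every non-zero $x\in\{-1,0,1,2,3\}^n$;
\item[(b)] $L^T\theta$ has at least $N$ non-zero entries for every non-zero $\theta\in\mathbb F^m$.
\end{enumerate}
Indeed, for a uniformly random $L$, each such $Lx$ and $L^T\theta$ is uniform. So (a) fails with probability at most $(25/29)^m$, and (b) fails with probability at most $29^m(29n)^N29^{-n}$. Both bounds tend to zero.

\emph{Step 2: the field.} Throw $n$ balls independently into four boxes, with the probabilities \eqref{eq:ball}. Let $e_i\in\{0,1\}^n$ indicate the balls in box $i$. Let $X_1$ be uniform on $\mathbb F^m$ and independent of the balls, and put $X_{i+1}=X_i+Le_i$ for $i=1,2,3$. Then $X_1-X_4+L\one=Le_4$.

For $i\le3$, put $\psi_i(x,y)=w_i^{|e|}$ if $y-x=Le$ with $e\in\{0,1\}^n$, where $|e|$ is the number of ones in $e$. Put $\psi_i(x,y)=0$ if there is no such $e$. Define $\psi_4$ in the same way, with $y-x+L\one$ in place of $y-x$. By (a), $L$ is injective on $\{0,1\}^n$, so these potentials are well defined.

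If all four numbers $\psi_i(x_i,x_{i+1})$ are positive, the corresponding vectors satisfy $L(e_1+e_2+e_3+e_4-\one)=0$. By (a), they then sum to $\one$. Hence the distribution of $X$ is
\[
\pi(x)=29^{-m}\prod_{i=1}^4\psi_i(x_i,x_{i+1}).
\]
The pair $(X_1,X_2)$ determines $e_1$, and $(X_3,X_4)$ determines $e_3$. Looking at the first ball gives
\[
\rho_{\{1,2\}\{3,4\}}\ge\frac p{1-p}=\frac{1+r}{3-r}.
\]

\emph{Step 3: the colour classes.} Put $c=e_1+e_2$ and $d=e_2+e_3$. Each is uniform on $\{0,1\}^n$. The pair $(X_1,X_3)$ is in one-to-one correspondence with $(X_1,c)$, and $(X_2,X_4)$ with $(X_2,d)$. Let $\chi_\theta(x)=\zeta^{\theta^Tx}$, where $\zeta$ is a primitive $29$th root of unity. Expand functions of these pairs as
\[
f=\sum_\theta\chi_\theta(X_1)f_\theta(c),\qquad g=\sum_\theta\chi_\theta(X_2)g_\theta(d).
\]
Each of $X_1$ and $X_2$ is uniform and independent of the balls. So both expansions are orthogonal, and
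\[
\Ex\bigl[\bar fg\bigr]=\sum_\theta\Ex\Bigl[\chi_\theta(Le_1)\,\overline{f_\theta(c)}\,g_\theta(d)\Bigr].
\]
In the orthonormal bases of scaled indicator functions, the term indexed by $\theta$ has matrix
\[
\bigotimes_{j=1}^nM(\omega_j),\qquad M(\omega)=2\begin{pmatrix}q&p\\p\omega&q\end{pmatrix},\qquad\omega_j=\zeta^{(L^T\theta)_j}.
\]
Conjugation by a diagonal unitary matrix makes both off-diagonal entries of $M(\omega)$ equal to $2p\sqrt\omega$. So its singular values are $2|q\pm p\sqrt\omega|$. They are $1$ and $r$ if $\omega=1$. For the other $29$th roots of unity they are at most some $\beta<1$ depending only on $r$.

Thus the term $\theta=0$, restricted to centred functions, has norm $r$. By (b), every other term has norm at most $\beta^N$. Therefore
\[
r\le\rho_{\{1,3\}\{2,4\}}\le\max(r,\beta^N).
\]
Choose $N$ so that $\beta^N<\varepsilon/2$.

\emph{Step 4: strict positivity.} Simply adding a small constant to the potentials could create rare configurations in which the checkerboard sampler is trapped. We add states which lead out of all such configurations.

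Fix $o=(o_1,\ldots,o_4)$ with $\pi(o)>0$. Add ten new states $s_2,\ldots,s_{11}$, where $s_k$ belongs to site $k$ modulo $4$. Give $s_k$ the \emph{rank} $k$, and give every old state at site $i\in\{1,2,3,4\}$ the rank $i$. Call the following pairs of states at sites $(i,i+1)$ \emph{allowed}:
\begin{itemize}
\item the old pairs $(x,y)$ with $\psi_i(x,y)>0$;
\item the pairs $(x,s_{k+1})$, where $x$ has rank $k\le10$;
\item the pairs $(o_4,s_9)$, $(s_9,o_2)$, $(s_{10},o_3)$ and $(s_{11},o_4)$.
\end{itemize}
Let $U(x)$ be the number of new states in $x$, plus $2(12-\operatorname{rank}x_i)$ for each $i$ such that $(x_i,x_{i+1})$ is not allowed. Then $U\ge0$, with equality exactly on the support of $\pi$.

We claim that if $U(x)>0$, then $U$ can be lowered by changing one coordinate.

\emph{Case 1.} Some pair $(x_i,x_{i+1})$ is not allowed, and $x_i$ has rank $k\le10$. Replace $x_{i+1}$ by $s_{k+1}$. This saves $2(12-k)$ and costs at most $2(11-k)+1$.

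\emph{Case 2.} Some pair is not allowed, but Case 1 does not apply. Then the only such pair is $(x_3,x_4)$, and $x_3=s_{11}$. The other pairs are allowed, which forces $x_2=s_{10}$ and $x_1=s_9$. Replace $x_4$ by $o_4$. This makes all pairs allowed and adds no new state.

\emph{Case 3.} All pairs are allowed, and $x$ contains a new state. For $k\le8$ the only allowed successor of $s_k$ is $s_{k+1}$. For $6\le k\le8$ its only allowed predecessor is $s_{k-1}$. So if some $s_k$ with $k\le8$ occurred, both $s_9$ and $s_5$ would occur. This is impossible, as they belong to the same site. Hence the new states in $x$ are among $s_9,s_{10},s_{11}$. The one of highest rank, $s_k$, is followed by a coordinate of $o$. It is preceded by $o_4$ if $k=9$, and by $s_{k-1}$ otherwise. Replace it by the coordinate of $o$ at its site. All pairs remain allowed, and $U$ falls by one. This proves the claim.

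Let $\tilde\psi_i$ equal $\psi_i$ on allowed old pairs and $1$ on all other pairs. For $\eta>0$ put
\[
\pi_\eta(x)\propto\eta^{U(x)}\prod_{i=1}^4\tilde\psi_i(x_i,x_{i+1}).
\]
This is a product of strictly positive edge potentials, and $\pi_\eta\to\pi$ as $\eta\to0$. Using fixed test functions, we see that the lower limit of $\rho_{\{1,2\}\{3,4\}}$ under $\pi_\eta$ is at least $(1+r)/(3-r)$.

Let $T_\eta$ be the transition matrix of $(x_1,x_3)$ in one sweep of the checkerboard sampler for $\pi_\eta$. Its eigenvalues lie in $[0,1]$, and the second largest is $\rho^2_{\{1,3\}\{2,4\}}$. As $\eta\to0$, each conditional distribution converges to one supported on the conditional minimisers of $U$. So $T_\eta$ converges to a matrix $T_0$.

Put $u(x_1,x_3)=\min_{x_2,x_4}U(x)$. The set $\{u=0\}$ is closed under $T_0$, and there $T_0$ is the transition matrix for $\pi$. Suppose instead that $u(x_1,x_3)>0$. The first half of the sweep produces a configuration $x$ with $U(x)=u(x_1,x_3)$, which cannot be lowered by changing $x_2$ or $x_4$. By the claim it can be lowered by changing $x_1$ or $x_3$. So the second half of the sweep strictly lowers $u$.

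Thus $T_0$ is block triangular, and its block on $\{u>0\}$ is nilpotent. Its eigenvalues are those of the transition matrix for $\pi$, together with zeros. By continuity of eigenvalues, $\rho_{\{1,3\}\{2,4\}}$ under $\pi_\eta$ tends to its value under $\pi$. Any sufficiently small $\eta$ gives the required field.\hfill$\square$

\end{document}
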